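# A Short Proof of the Equivalence between Feedforward and Recurrent Neural Networks for Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Sperduti showed that a linear feedforward network acting on unrolled sequences can be replaced by a linear recurrent network. His theorem bounds the state dimension by the size of the data set and by a function of the rank and timespan of the weights. We prove this theorem in a few lines by storing partial sums of future outputs, as in the classical transposed form of a digital filter. The proof needs no autoencoder, choice of basis, or matrix decomposition. The resulting system is correct on all sequences, and its dimension is the timespan itself, which never exceeds the original bound and is optimal in the worst case. The same recurrence handles networks with a nonlinear hidden layer.

## 1 Introduction

A feedforward network that processes a sequence sees all past items together. A Recurrent Neural Network (RNN) sees only the current item, and must keep in its state whatever else it needs. How large this state has to be, for the RNN to reproduce a given feedforward network, was studied in [Sperduti, 2015]. The main theorem of that paper, Theorem 3.1, concerns a linear network whose weights have rank $r^\star$ and timespan $t^\star$, and a data set with $N$ items in total. It provides an equivalent linear dynamical system of dimension at most

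$$\min\Big\{N,\ \tfrac12\big[(1+2t^\star)r^\star-r^{\star2}\big]\Big\}. \tag{1}$$

The original proof, the only one of which we are aware, records past inputs and then compresses the record with a linear autoencoder. The later equivalence results in [Bacciu *et al.*, 2018; Carta *et al.*, 2020] also rely on this autoencoder. The usual shift-register realisation of a convolution, presented for scalar inputs in [Massaroli *et al.*, 2023, Appendix A.7], likewise records past inputs. For vector inputs, such a record is in general too large to meet (1) without compression.

Our proof stores, for each of the next few outputs, the part of its value that is already known. This takes one number per output, whatever the input dimension. The device is not new: it is the *transposed direct form* of a finite impulse response filter [Oppenheim and Schafer, 1989], a special case of the *observer form* of a linear system [Kailath, 1980]. Our contribution is the observation that its dimension already satisfies both bounds in (1), so that every compression step can be dropped.

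## 2 Background

We fix the notation for linear systems and networks, and summarise the earlier argument for comparison.

### 2.1 Linear Dynamical Systems for Sequences

A *linear dynamical system* of dimension $\rho$ reads a sequence $\mathbf s=(\mathbf x_1,\mathbf x_2,\dots)$ of vectors in $\mathbb R^a$ and computes

$$\mathbf y_0=\mathbf 0,\qquad \mathbf y_t=\mathbf A\mathbf x_t+\mathbf B\mathbf y_{t-1},\qquad o_t=\mathbf c^{\mathsf T}\mathbf y_t, \tag{2}$$

where $\mathbf A\in\mathbb R^{\rho\times a}$, $\mathbf B\in\mathbb R^{\rho\times\rho}$ and $\mathbf c\in\mathbb R^\rho$. We write $y_t(i)$ for the $i$th coordinate of $\mathbf y_t$.

In [Sperduti, 2015], a system satisfying (1) is obtained in four steps:

1. A basis for the span of the weight vectors is selected by scanning them backwards.
2. The inner products of recent inputs with this basis are kept in a shift register.
3. The register is modified to erase each product once it is no longer needed, and the surviving coordinates are counted.
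4. A singular value decomposition of the matrix of visited states brings the dimension down to at most $N$.

Our proof of the theorem uses none of these steps.

### 2.2 Feedforward and Recurrent Neural Networks

Set $\mathbf x_t=\mathbf 0$ for $t\le0$, and let $\mathbf s[1,t]=(\mathbf x_1,\dots,\mathbf x_t)$. A feedforward network has $l$ input slots, and at time $t$ slot $k$ contains $\mathbf x_{t-k+1}$. Thus a linear network with weights $\mathbf w=(\mathbf w_1,\dots,\mathbf w_l)$, $\mathbf w_k\in\mathbb R^a$, computes

$$\mathcal F_{\mathbf w}(\mathbf s[1,t])=\sum_{k=1}^{l}\mathbf w_k^{\mathsf T}\mathbf x_{t-k+1}. \tag{3}$$

With $\sigma=\tanh$, a network with $H$ hidden units computes

$$\sigma\Big(v_0+\sum_{h=1}^H v_h\,\sigma\big(b_h+\mathcal F_{\mathbf w^h}(\mathbf s[1,t])\big)\Big). \tag{4}$$

An RNN has one hidden layer, initially zero. Each hidden unit takes an affine function of the current input and the previous hidden state, and applies to it either $\sigma$ (a *sigmoidal* unit) or the identity (a *linear* unit). The output is $\sigma$ of an affine function of the current hidden state.

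## 3 Theoretical Results

Let $\mathcal T$ be a set of $n\ge1$ sequences of lengths $l_1,\dots,l_n$, and let $N=\sum_q l_q$. As in [Sperduti, 2015], the number of input slots is $l=\max_q l_q$. A system *implements* a function over $\mathcal T$ if its output agrees with that function on every nonempty prefix of every sequence in $\mathcal T$. We treat linear functions first and nonlinear functions afterwards.

### 3.1 Linear Functions

The zero function needs no state, so assume $\mathbf w\ne\mathbf 0$.

**Definition 3.1** ([Sperduti, 2015]). *The rank $r^\star$ of $\mathbf w$ is the dimension of the span of $\mathbf w_1,\dots,\mathbf w_l$. Its timespan $t^\star$ is the largest $k$ with $\mathbf w_k\neq\mathbf 0$.*

The following statement contains Sperduti's theorem.

**Theorem 3.1.** *If $\mathbf w$ has rank $r^\star$ and timespan $t^\star$, then some linear dynamical system of dimension $t^\star$ implements $\mathcal F_{\mathbf w}$ on all sequences, and in particular over $\mathcal T$. Moreover,*

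$$t^\star\le\min\Big\{N,\ \tfrac12\big[(1+2t^\star)r^\star-r^{\star2}\big]\Big\}.$$

*Proof.* Start from $\mathbf y_0=\mathbf 0$, output $y_t(1)$, and update the state by

$$y_t(i)=\mathbf w_i^{\mathsf T}\mathbf x_t+y_{t-1}(i+1),\qquad i=1,\dots,t^\star, \tag{5}$$

where $y_{t-1}(t^\star+1)$ stands for $0$. This is a system of the form (2). Substituting (5) into itself, until the time reaches $0$ or the index exceeds $t^\star$, gives

$$y_t(1)=\sum_{k=1}^{\min\{t,t^\star\}}\mathbf w_k^{\mathsf T}\mathbf x_{t-k+1}=\mathcal F_{\mathbf w}(\mathbf s[1,t]).$$

Finally, $t^\star\le l\le N$, and since $1\le r^\star\le t^\star$,

$$\tfrac12\big[(1+2t^\star)r^\star-r^{\star2}\big]=t^\star+(t^\star-1)+\dots+(t^\star-r^\star+1)\ \ge\ t^\star. \qquad\square$$

In matrix terms, the rows of $\mathbf A$ are $\mathbf w_1^{\mathsf T},\dots,\mathbf w_{t^\star}^{\mathsf T}$, the matrix $\mathbf B$ has ones just above the diagonal and zeros elsewhere, and $\mathbf c=(1,0,\dots,0)^{\mathsf T}$. The proof depends on nothing that follows. We add two remarks on the strength of the result.

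**Remark 3.1 (the bound $t^\star$ is optimal).** Fix any integers with $1\le r^\star\le\min\{a,t^\star\}$ and $t^\star\le l\le N$, and let $\mathbf e_1,\dots,\mathbf e_a$ be the standard basis of $\mathbb R^a$. Take $\mathbf w_{t^\star}=\mathbf e_1$, take $\mathbf w_k=\mathbf e_{k+1}$ for $1\le k<r^\star$, and set the other weights to zero. Then $\mathbf w$ has rank $r^\star$ and timespan $t^\star$. Let $\mathcal T$ consist of the sequence $(\mathbf e_1,\mathbf 0,\dots,\mathbf 0)$ of length $l$ and $N-l$ further sequences of length one.

Any system implementing $\mathcal F_{\mathbf w}$ over $\mathcal T$ satisfies

$$\mathbf c^{\mathsf T}\mathbf B^{k}\mathbf A\mathbf e_1=0\quad(0\le k<t^\star-1),\qquad \mathbf c^{\mathsf T}\mathbf B^{t^\star-1}\mathbf A\mathbf e_1=1.$$

If its dimension were below $t^\star$, the Cayley–Hamilton theorem would express $\mathbf B^{t^\star-1}$ as a linear combination of lower powers of $\mathbf B$, a contradiction. Hence $t^\star$ is the best possible bound in terms of $a$, $r^\star$, $t^\star$, $l$ and $N$.

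**Remark 3.2 (adapting to the data).** On particular data, Sperduti's system can be smaller than (1), because its dimension is that of the span of its visited states. His final projection can be applied to our system as well. Let the columns of $\mathbf Q$ be an orthonormal basis for the span of the states that (5) visits on $\mathcal T$. These states satisfy $\mathbf Q\mathbf Q^{\mathsf T}\mathbf y_t=\mathbf y_t$. By induction on $t$, the system $(\mathbf Q^{\mathsf T}\mathbf A,\ \mathbf Q^{\mathsf T}\mathbf B\mathbf Q,\ \mathbf Q^{\mathsf T}\mathbf c)$ therefore has states $\mathbf Q^{\mathsf T}\mathbf y_t$ and the same outputs over $\mathcal T$.

The projected system is never larger than his. For each $k$, his register holds the inner products of $\mathbf x_{t-k+1}$ with a basis for the span of $\mathbf w_k,\dots,\mathbf w_{t^\star}$. Each of our coordinates

$$y_t(i)=\sum_{k=1}^{t^\star-i+1}\mathbf w_{i+k-1}^{\mathsf T}\mathbf x_{t-k+1}$$

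is a fixed linear function of these numbers, and a linear map cannot increase the dimension of a span.

### 3.2 Nonlinear Functions

Sperduti extends his construction to two classes of nonlinear networks. Both extensions follow from the recurrence (5).

**Definition 3.2** ([Sperduti, 2015]). *A network has the 1-time-step property if each hidden unit reads a single slot.*

Following that paper, we write such a network without separate bias terms. Its output at time $t$ is

$$\sigma\Big(\sum_{h=1}^H v_h\,\sigma(\mathbf u_h^{\mathsf T}\mathbf x_{t-k_h+1})\Big),$$

where unit $h$ reads slot $k_h$. Its timespan is $t^\star=\max_h k_h$.

**Proposition 3.1.** *Such a network is implemented on all sequences by an RNN with $H$ sigmoidal and $t^\star-1$ linear hidden units.*

*Proof.* The sigmoidal units compute $g_t(h)=\sigma(\mathbf u_h^{\mathsf T}\mathbf x_t)$. Abbreviate $f_t(i)=\sum_{h:\,k_h=i}v_h\,g_t(h)$, which is zero for $t\le0$. The linear units compute

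$$m_t(i)=f_{t-1}(i)+m_{t-1}(i+1),\qquad i=2,\dots,t^\star,$$

where $m_t(t^\star+1)$ stands for $0$. Repeated substitution gives $f_t(1)+m_t(2)=\sum_{k=1}^{t^\star}f_{t-k+1}(k)$. The required output is therefore $\sigma(f_t(1)+m_t(2))$. $\square$

The linear units hold a fixed linear function of the past activations $g_{t-1},g_{t-2},\dots$, which Sperduti's autoencoder stores. After the projection of Remark 3.2 they are thus no more numerous than his. Even without it, there are fewer than $N$ of them.

If every slot up to $t^\star$ is read, then $t^\star\le H$, and the total number of hidden units is at most $2H-1\le\frac12H(H+1)$. The bound $\frac12H(H+1)$ is mentioned in [Sperduti, 2015] without this proviso, but some proviso is needed. The network $\sigma(\sigma(x_{t-1}))$ has $H=1$, and its outputs on $(0,0)$ and $(1,0)$ agree at time 1 and differ at time 2. An RNN with one hidden unit cannot do this, since its output, unless constant, determines its state.

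We now let the hidden units read all slots.

**Proposition 3.2.** *Let $t_h$ be the timespan of $\mathbf w^h$ in (4), with $t_h=1$ if $\mathbf w^h=\mathbf 0$. Then (4) is implemented on all sequences by an RNN with $\sum_h t_h$ hidden units, of which $H$ are sigmoidal and the rest linear.*

*Proof.* Run one copy $\mathbf y^h_t$ of (5) for each $\mathbf w^h$. The right-hand side of (5) never uses the first coordinate. We may therefore let that unit compute $\sigma(b_h+y_t^h(1))$ without affecting the others. By Theorem 3.1, this is the activation of hidden unit $h$ in (4), so the output unit can be kept unchanged. $\square$

Sperduti's count for this case is $H+\tilde\rho$, where $\tilde\rho\le N$ is the dimension spanned on $\mathcal T$ by the concatenated states of his $H$ linear systems. Our linear units form a linear system of their own, whose state is a fixed linear function of that concatenation. The projection of Remark 3.2 therefore leaves at most $\tilde\rho$ of them.

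In either proposition, the linear units can be made sigmoidal by the rescaling used in [Sperduti, 2015]. Replace the identity by $z\mapsto\beta\sigma(z/\beta)$, absorbing the two scale factors into the incoming and outgoing weights. As $\beta\to\infty$, this map tends to the identity uniformly on bounded sets. By induction on $t$, every activation then tends to its former value. Since $\mathcal T$ has finitely many prefixes, for any $\epsilon>0$ a large enough $\beta$ keeps all output errors over $\mathcal T$ below $\epsilon$.

## 4 Assessment on the Original Example

We ran no experiments, but the size of our network can be computed from the figures in [Sperduti, 2015, Section 4]. The network trained there has $a=12$ and $H=10$, every hidden unit has timespan $159$, and $N=7{,}207$. For one such unit, the bound (1) can be as large as $1{,}842$, its value at rank $12$. Theorem 3.1 gives $159$ at every rank.

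For the whole network, exact reconstruction on the data set is reported with a state of size $1{,}655$. Proposition 3.2 gives exact reconstruction on all sequences with $10\cdot159=1{,}590$ hidden units. The smaller size $1{,}108$, also reported there, preserves the predicted labels on the data set, which is a weaker requirement.

## 5 Conclusions

Sperduti's theorem follows from the single recurrence (5) and the fact that both of its bounds are at least the timespan. The weights of the recurrent system are the given feedforward weights together with a fixed shift, so building it requires neither arithmetic nor access to the data. The argument also shows that, for a linear network with one output, the worst-case memory cost is exactly the timespan and does not depend on the rank of the weights.

## References

[Bacciu *et al.*, 2018] Davide Bacciu, Antonio Carta, and Alessandro Sperduti. Linear memory networks. arXiv:1811.03356, 2018.

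[Carta *et al.*, 2020] Antonio Carta, Alessandro Sperduti, and Davide Bacciu. Encoding-based memory modules for recurrent neural networks. arXiv:2001.11771, 2020.

[Kailath, 1980] Thomas Kailath. *Linear Systems*. Prentice-Hall, 1980.

[Massaroli *et al.*, 2023] Stefano Massaroli, Michael Poli, *et al.* Laughing Hyena Distillery: Extracting compact recurrences from convolutions. arXiv:2310.18780, 2023.

[Oppenheim and Schafer, 1989] Alan V. Oppenheim and Ronald W. Schafer. *Discrete-Time Signal Processing*. Prentice-Hall, 1989.

[Sperduti, 2015] Alessandro Sperduti. Equivalence results between feedforward and recurrent neural networks for sequences. In *IJCAI*, pages 3827–3833, 2015.
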